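\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\X}{\mathcal{X}_{n,P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Secure Identification for Gaussian Channels\\ by the Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Secure Identification by the Pigeonhole Principle}
\institute{}
\maketitle

\begin{abstract}
In identification, a receiver only tests whether one message of his choice was
sent. We consider randomized identification over the scalar Gaussian wiretap
channel with a power constraint on every input block. Secrecy means that any two
messages produce nearly the same distribution at the wiretapper, in total
variation. Labidi, Deppe and Boche showed that the secure identification capacity
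equals the Shannon capacity of the main channel if the secrecy capacity is
positive, and is zero otherwise. We give a short proof that uses no wiretap code
and no concatenation. When the wiretapper has the noisier channel, an ordinary
identification code of rate close to capacity has far more messages than she has
distinguishable output distributions. By the pigeonhole principle, it contains a
secure subcode of the same asymptotic rate. The same count, made at the
legitimate receiver, gives the strong converse. All statements about
identification are proved from elementary probability. The classical formula for
the secrecy capacity serves only to express the case distinction through the
noise variances.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
A receiver who has to decode a message can be served with exponentially many
messages in the blocklength $n$. Ahlswede and Dueck \cite{AD} observed that much
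more is possible if he only asks whether a particular message was sent. With
randomized encoding, a discrete memoryless channel of capacity $C$ then supports
about $\exp(e^{nC})$ messages. Burnashev \cite{Bur} and Han \cite{Han} treated
the Gaussian channel. Applications are surveyed in \cite{Survey}.

Ahlswede and Zhang \cite{AZ} added a wiretapper and found a dichotomy for
discrete channels: secrecy costs no identification rate if the secrecy capacity
is positive, and otherwise no positive rate is possible. Labidi, Deppe and Boche
\cite{LDB} established this dichotomy for the Gaussian wiretap channel (GWC).

Their proof follows the discrete one. In the direct part, a random index is sent
with a capacity-achieving transmission code. A short tag, computed from the index
and the message, is then sent with a wiretap code. To carry the secrecy analysis
over from the discrete case, the input and both outputs are quantized. The
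converse quotes Burnashev's converse theorem and two mutual information estimates
from \cite{AZ}.

\subsection{Contributions}
We prove the theorem of \cite{LDB} without these tools. A Gaussian channel of
capacity $c$ has, up to a small total variation distance, at most about
$\exp(e^{nc})$ output distributions. Let $C$ and $C'$ be the capacities of the
main channel and of the wiretapper's channel. Take an ordinary identification
code with about $\exp(e^{nC})$ messages, and sort the messages by the
distribution that the wiretapper sees. The largest class has at least about
\[
 \exp\bigl(e^{nC}-e^{nC'}\bigr)
\]
members, and she cannot tell them apart. If $C'<C$, this class is a secure code
of rate $C$. If we sort by what the legitimate receiver sees, each class holds at
most one message, which is the converse. Thus the count that is needed anyway for
the converse also provides secrecy. We prove both the count and the existence of
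the ordinary code in full.

The three lemmas below adapt known arguments. Lemma~\ref{lem:llr} is the usual
mean and variance computation for the Gaussian channel, as in \cite{PPV}.
Counting output distributions (Lemma~\ref{lem:classes}) is the converse method of
Han and Verd\'u \cite{HV}. We use the input grid of Han \cite{Han}, and the
soft-covering estimate of Hayashi \cite{Hay} in the form with a fixed reference
distribution given by Watanabe \cite{Wat}. The independent random lists of
Lemma~\ref{lem:code} were used by Zhang and Tan \cite{ZT} for binary-input
channels. Approximation of output distributions is also an established source of
secrecy, both for transmission \cite{Hay} and for identification \cite{Ibr}.
There the encoder is designed to imitate a target distribution at the wiretapper.
Our contribution is to extract a secure subcode from an arbitrary code by the
pigeonhole principle, a step that we have not seen in the literature.

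\subsection{Outline}
Section~\ref{sec:prel} fixes the model and counts output distributions.
Section~\ref{sec:main} states the dichotomy and proves first the direct part and
then the converse. Section~\ref{sec:concl} comments on the scope of the method.

\section{Preliminaries}\label{sec:prel}
We begin with two facts about a single Gaussian channel and then add the
wiretapper.

\subsection{Notation}
Logarithms are natural; passing to base $2$ multiplies all capacities by the same
constant. All subsets of $\R^n$ are Borel sets, and $\mathcal P(\A)$ is the set
of probability distributions on $\A$. We write $\|x\|$ for the Euclidean norm and
$\|f\|_1=\int|f(y)|\,dy$. A distribution and its density are denoted by the same
symbol. The total variation distance is
$d(\mu,\nu)=\sup_{\Ev}|\mu(\Ev)-\nu(\Ev)|$, which equals $\frac12\|\mu-\nu\|_1$
for densities.

\subsection{Definitions and Auxiliary Results}
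Fix a power $P>0$. The admissible input blocks form the ball
\[
 \X=\{x\in\R^n:\|x\|^2\le nP\}.
\]
The Gaussian channel $W_s$ with noise variance $s>0$ maps $x$ to the distribution
$w_x=\Nor(x,sI_n)$, and it maps $Q\in\mathcal P(\X)$ to $QW_s=\int w_x\,Q(dx)$.
Its Shannon capacity is
\[
 c(s)=\tfrac12\ln(1+P/s).
\]
We compare all outputs with $q=\Nor(0,(P+s)I_n)$, the output distribution for the
input $\Nor(0,PI_n)$. The dependence of $w_x$ and $q$ on $s$ is suppressed.

\begin{definition}\label{def:id}
Let $\lambda_1+\lambda_2<1$. An $(n,N,\lambda_1,\lambda_2)$ identification code
for $W_s$ consists of distributions $Q_1,\dots,Q_N\in\mathcal P(\X)$ and sets
$\D_1,\dots,\D_N\subset\R^n$ with
\[
 Q_iW_s(\D_i^c)\le\lambda_1\quad\text{for all } i,\qquad
 Q_jW_s(\D_i)\le\lambda_2\quad\text{for all } i\ne j.
\]
\end{definition}

\begin{lemma}\label{lem:llr}
Let $x\in\X$, $Y\sim w_x$ and $\delta>0$. Then
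\[
 \Pr\left[\,\Bigl|\ln\frac{w_x(Y)}{q(Y)}-a_x\Bigr|>n\delta\right]
 \le\frac1{2n\delta^2},
 \qquad\text{where}\quad a_x=n\,c(s)-\frac{nP-\|x\|^2}{2(P+s)} .
\]
\end{lemma}

\begin{proof}
Write $Y=x+\sqrt s\,G$ with $G\sim\Nor(0,I_n)$. Then
\[
 \ln\frac{w_x(Y)}{q(Y)}
 =n\,c(s)+\frac{\|Y\|^2}{2(P+s)}-\frac{\|G\|^2}2
 =a_x+\frac{2\sqrt s\,\langle x,G\rangle-P(\|G\|^2-n)}{2(P+s)} .
\]
The variables $\langle x,G\rangle$ and $\|G\|^2-n$ are centered and uncorrelated,
with variances $\|x\|^2\le nP$ and $2n$. So the last fraction has mean zero and
variance at most $n(2sP+P^2)/(2(P+s)^2)\le n/2$. Apply Chebyshev's inequality.
\qed
\end{proof}

\begin{lemma}\label{lem:classes}
Fix $s,\varepsilon,\delta>0$. For all large $n$, the set $\mathcal P(\X)$ can be
divided into at most $\exp(e^{n(c(s)+3\delta)})$ classes such that
$d(QW_s,Q'W_s)\le\varepsilon$ whenever $Q$ and $Q'$ lie in the same class.
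\end{lemma}

\begin{proof}
Put $K=e^{n(c(s)+\delta)}$ and $M=\lceil e^{n(c(s)+2\delta)}\rceil$. For
$x\in\X$, round each coordinate toward zero to a multiple of $1/n$. This gives
$\hat x\in\X$ with $\|x-\hat x\|\le1/\sqrt n$. Define
\[
 f_x(y)=\min\{w_{\hat x}(y),\,Kq(y)\}.
\]
There are at most $J=(2n\sqrt{nP}+1)^n$ different functions $f_x$. The relative
entropy between $w_x$ and $w_{\hat x}$ is $\|x-\hat x\|^2/(2s)$, so Pinsker's
inequality gives $\|w_x-w_{\hat x}\|_1\le1/\sqrt{ns}$. Moreover,
$\|w_{\hat x}-f_x\|_1$ is at most the $w_{\hat x}$-probability of
$\{w_{\hat x}>Kq\}$. Since $a_{\hat x}\le n\,c(s)$, Lemma~\ref{lem:llr} yields
\begin{equation}\label{eq:trunc}
 \|w_x-f_x\|_1\le\frac1{\sqrt{ns}}+\frac1{2n\delta^2}.
\end{equation}

Given $Q\in\mathcal P(\X)$, draw $X_1,\dots,X_M$ independently from $Q$, and set
\[
 F=\frac1M\sum_{m=1}^Mf_{X_m},\qquad f=\E F=\int f_x\,Q(dx).
\]
As $f_x^2\le Kqf_x$, the variance of $F(y)$ is at most $Kq(y)f(y)/M$. Hence, by
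the Cauchy--Schwarz inequality and $\int f\le1$,
\[
 \E\|F-f\|_1\le\sqrt{K/M}\int\sqrt{q(y)f(y)}\,dy\le\sqrt{K/M}\le e^{-n\delta/2}.
\]
Averaging \eqref{eq:trunc} over $Q$ bounds $\|QW_s-f\|_1$. Therefore some
realization $F_Q$ of $F$ satisfies
\[
 \|QW_s-F_Q\|_1\le\frac1{\sqrt{ns}}+\frac1{2n\delta^2}+e^{-n\delta/2}
 \le\varepsilon
\]
once $n$ exceeds a bound that does not depend on $Q$.

Put $Q$ and $Q'$ in the same class if $F_Q=F_{Q'}$. Then
$d(QW_s,Q'W_s)\le\varepsilon$ by the triangle inequality. There are at most $J^M$
classes, and $M\ln J\le e^{n(c(s)+3\delta)}$ for large $n$, because
$\ln J=O(n\ln n)$. \qed
\end{proof}

\subsection{Channel Model}
In the GWC, the sender chooses $x\in\X$. The legitimate receiver (Bob) observes
it through $W=W_{\sigma^2}$, and the wiretapper (Eve) observes it through
$V=W_{\sigma'^2}$, where $\sigma,\sigma'>0$. We abbreviate
\[
 C=c(\sigma^2),\qquad C'=c(\sigma'^2).
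\]
The secrecy capacity $C_S$ is the supremum of the rates at which a uniform
message can be transmitted reliably to Bob while its mutual information with
Eve's output tends to zero. Its value is $C_S=\max\{C-C',0\}$; see \cite{LH} for
weak secrecy and \cite{LYL,WB} for the strong secrecy meant here. Thus
\begin{equation}\label{eq:cases}
 C_S>0\quad\Longleftrightarrow\quad C'<C
 \quad\Longleftrightarrow\quad\sigma<\sigma'.
\end{equation}
We use \eqref{eq:cases} only to name the two cases of the theorem.

\section{Identification for Gaussian Wiretap Channels}\label{sec:main}
Our goal is the following theorem on the secure identification capacity
$C_{SID}$, whose definition is recalled right after it.

\begin{theorem}[Labidi, Deppe and Boche \cite{LDB}]\label{thm:main}
For the GWC with any $P,\sigma,\sigma'>0$,
\[
 C_{SID}=\begin{cases}C&\text{if } C_S>0,\\ 0&\text{if } C_S=0.\end{cases}
\]
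\end{theorem}

\subsection{Identification Codes for the GWC}
We use the secrecy requirement of \cite{AZ,LDB}.

\begin{definition}
An identification code $(Q_i,\D_i)_{i=1}^N$ for $W$ is $\lambda$-secure if
\[
 Q_jV(\Ev)+Q_iV(\Ev^c)\ge1-\lambda
 \quad\text{for all } i\ne j \text{ and all } \Ev\subset\R^n,
\]
that is, if $d(Q_iV,Q_jV)\le\lambda$ for all $i,j$. A rate $R>0$ is achievable
if, for every $\lambda\in(0,\frac12)$ and all large $n$, there is a
$\lambda$-secure $(n,N,\lambda,\lambda)$ code with $N\ge\exp(e^{nR})$. The
capacity $C_{SID}$ is the supremum of these rates, or $0$ if there are none.
\end{definition}

By \eqref{eq:cases}, Theorem~\ref{thm:main} follows from the next statement,
which treats fixed error levels.

\begin{theorem}\label{thm:fixed}
Fix $\lambda_1,\lambda_2,\lambda>0$ with $\lambda_1+\lambda_2<1$. Let $N_S(n)$ be
the supremum of the sizes $N$ of $\lambda$-secure $(n,N,\lambda_1,\lambda_2)$
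codes for the GWC.
\begin{enumerate}
\item[(a)] If $\sigma<\sigma'$, then $\lim_{n\to\infty}\frac1n\ln\ln N_S(n)=C$.
\item[(b)] If $\sigma\ge\sigma'$ and $\lambda_1+\lambda_2+\lambda<1$, then
$N_S(n)=1$ for every $n$.
\end{enumerate}
\end{theorem}

\subsection{Optimal Secure Codes for Identification}
We first build a code for Bob and ignore Eve. We use Hoeffding's inequality
\cite{Hoe}: the average of $M$ independent random variables with values in
$[0,1]$ exceeds its mean by more than $t>0$ with probability at most
$e^{-2Mt^2}$.

\begin{lemma}\label{lem:code}
Fix $0<\varepsilon<\frac12$ and $0<\delta<C/4$. For all large $n$, there is an
$(n,N,\varepsilon,\varepsilon)$ identification code for $W$ with
$N=\lceil\exp(e^{n(C-4\delta)})\rceil$.
\end{lemma}

\begin{proof}
Take $s=\sigma^2$, $K=e^{n(C-2\delta)}$ and $M=\lceil e^{n(C-3\delta)}\rceil$.
Let $\mu$ be $\Nor(0,PI_n)$ conditioned on the shell
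\[
 \mathcal S=\{x: nP-2n\delta(P+s)\le\|x\|^2\le nP\}\subset\X .
\]
By the central limit theorem, the probability of $\mathcal S$ under
$\Nor(0,PI_n)$ tends to $\frac12$. For large $n$ we thus have
$\mu\le3\,\Nor(0,PI_n)$, and hence $\mu W\le3q$.

Let $\A_x=\{y:w_x(y)\ge Kq(y)\}$, so that $q(\A_x)\le1/K$. Every
$x\in\mathcal S$ has $a_x\ge n(C-\delta)$, so Lemma~\ref{lem:llr} gives
$w_x(\A_x^c)\le1/(2n\delta^2)\le\varepsilon$ for large $n$.

Draw points $X_{im}$, $1\le i\le N$, $1\le m\le M$, independently from $\mu$. The
encoder $Q_i$ sends $X_{im}$ for a uniformly random $m$, and the decoding set is
\[
 \D_i=\A_{X_{i1}}\cup\dots\cup\A_{X_{iM}}.
\]
Then $Q_iW(\D_i^c)\le\varepsilon$ for every $i$, whichever points were drawn.

Now fix $i\ne j$ and condition on $X_{i1},\dots,X_{iM}$. The probability
$Q_jW(\D_i)$ is the average of the $M$ independent variables
$w_{X_{jm}}(\D_i)\in[0,1]$. For large $n$, each has mean
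\[
 \mu W(\D_i)\le3q(\D_i)\le3M/K\le\varepsilon/2 .
\]
By Hoeffding's inequality and the union bound, the probability that
$Q_jW(\D_i)>\varepsilon$ for some $i\ne j$ is at most
$N^2e^{-M\varepsilon^2/2}$. This tends to zero, since $M\to\infty$ and
$\ln N=o(M)$. \qed
\end{proof}

\paragraph{Direct part of Theorem~\ref{thm:fixed}(a).}
Let $\sigma<\sigma'$, so that $C'<C$. Put
$\varepsilon=\min\{\lambda_1,\lambda_2,\lambda\}$ and choose any $\delta$ with
$0<7\delta<C-C'$. Take the code of Lemma~\ref{lem:code}, and sort its messages
$i$ by the class of $Q_i$ in Lemma~\ref{lem:classes} for \emph{Eve's} channel,
$s=\sigma'^2$. For large $n$, some class receives at least
\[
 \exp\bigl(e^{n(C-4\delta)}-e^{n(C'+3\delta)}\bigr)
 \ge\exp\bigl(\tfrac12e^{n(C-4\delta)}\bigr)
\]
messages. Keep these and discard the others. The conditions of
Definition~\ref{def:id} continue to hold, and any two remaining messages satisfy
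$d(Q_iV,Q_jV)\le\varepsilon\le\lambda$. Hence
$\liminf_n\frac1n\ln\ln N_S(n)\ge C-4\delta$, and $\delta$ can be taken
arbitrarily small. \qed

\begin{remark}
The selection did not use how the code was built. For fixed $R>C'$ and
$\lambda>0$, \emph{every} identification code for $W$ with $N\ge\exp(e^{nR})$
messages has a $\lambda$-secure subcode with $N^{1-o(1)}$ messages as
$n\to\infty$. To see this, apply the same argument with $3\delta<R-C'$.
\end{remark}

\subsection{Characterization of the Optimal Rate}
In any $(n,N,\lambda_1,\lambda_2)$ identification code for $W$, two different
messages $i$ and $j$ satisfy
\begin{equation}\label{eq:sep}
 d(Q_iW,Q_jW)\ge Q_iW(\D_i)-Q_jW(\D_i)\ge1-\lambda_1-\lambda_2 .
\end{equation}

\paragraph{Converse part of Theorem~\ref{thm:fixed}(a).}
Apply Lemma~\ref{lem:classes} to \emph{Bob's} channel, $s=\sigma^2$, with
$\varepsilon=(1-\lambda_1-\lambda_2)/2$ and any $\delta>0$. By \eqref{eq:sep},
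each class receives at most one message. So $N_S(n)\le\exp(e^{n(C+3\delta)})$ for
large $n$, and therefore $\limsup_n\frac1n\ln\ln N_S(n)\le C$. \qed

\paragraph{Proof of Theorem~\ref{thm:fixed}(b).}
If $\sigma\ge\sigma'$, then $QW$ is obtained from $QV$ by adding independent
$\Nor(0,(\sigma^2-\sigma'^2)I_n)$ noise. This cannot increase total variation
distance. If a $\lambda$-secure code had two messages $i\ne j$, then
\eqref{eq:sep} would give
\[
 1-\lambda_1-\lambda_2\le d(Q_iW,Q_jW)\le d(Q_iV,Q_jV)\le\lambda,
\]
contrary to the assumption. A code with one message always exists: take
$\D_1=\R^n$. This proves Theorem~\ref{thm:fixed}, and with it
Theorem~\ref{thm:main}. \qed

\section{Conclusions}\label{sec:concl}
The dichotomy for the scalar GWC rests on one count of output distributions. At
Eve's end it selects a secure subcode, and at Bob's end it gives the strong
converse. Since neither Lemma~\ref{lem:code} nor that converse involves Eve, they
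also show that $C$ is the identification capacity without secrecy.

The selection is an existence argument and does not provide an efficient encoder.
It also needs Eve's capacity to be smaller than Bob's. For the scalar GWC this is
the same as $C_S>0$. A general wiretap channel can have positive secrecy capacity
although Eve's capacity is the larger one, and there our argument does not
replace the construction of Ahlswede and Zhang.

\end{document}
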